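# A short proof of global convergence for a Jacobian smoothing algorithm for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Jacobian smoothing algorithm of Sánchez, Pérez and Martínez, which extends that of Kanzow and Pieper. We give a short, self-contained proof of its global convergence theorem: for a complementarity problem with continuously differentiable data and any fixed parameter $\lambda\in(0,4)$, all accumulation points of an infinite sequence of iterates are stationary for the natural merit function. The proof uses one potential that decreases under both Newton and gradient steps. This removes the case analysis of the earlier proofs and leaves a single Armijo argument.

**Keywords:** Nonlinear complementarity problems, Jacobian smoothing method, potential function, Armijo rule, global convergence.

**MSC2010:** 49M15, 90C30, 90C33.

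### Una prueba corta de la convergencia global de un algoritmo con jacobiano suavizado para problemas de complementariedad no lineal

**Resumen.** Consideramos el algoritmo con jacobiano suavizado de Sánchez, Pérez y Martínez, que extiende el de Kanzow y Pieper. Damos una prueba corta y autocontenida de su teorema de convergencia global: para un problema con datos continuamente diferenciables y cualquier parámetro fijo $\lambda\in(0,4)$, todo punto de acumulación de una sucesión infinita de iterados es estacionario para la función de mérito natural. La prueba usa un potencial que decrece tanto en los pasos de Newton como en los de gradiente. Así, el análisis por casos de las pruebas anteriores se reduce a un único argumento de Armijo.

**Palabras clave:** Complementariedad no lineal, jacobiano suavizado, función potencial, regla de Armijo, convergencia global.

## 1. Introduction

Let $F\colon\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for $x\in\mathbb R^n$ with $x\ge0$, $F(x)\ge0$ and $x^TF(x)=0$. To write it as a system of equations, fix $\lambda\in(0,4)$ and put

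$$\varphi_{\lambda\mu}(a,b)=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)\mu}-a-b,\qquad \mu\ge0. \tag{1}$$

For $\mu=0$ this is the complementarity function of Kanzow and Kleinmichel [3], which vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. With $\|\cdot\|$ the Euclidean norm, define

$$\Phi_\mu(x)=\big(\varphi_{\lambda\mu}(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi_\mu(x)=\tfrac12\|\Phi_\mu(x)\|^2, \tag{2}$$

and write $\Phi=\Phi_0$, $\Psi=\Psi_0$. Since $\lambda$ is fixed, we omit it from this notation. The solutions of the NCP are the zeros of the nonsmooth map $\Phi$, and $\Psi$ is the natural merit function.

The Jacobian smoothing strategy of Chen, Qi and Sun [2] computes a direction from the mixed Newton equation $\Phi_\mu'(x)d=-\Phi(x)$, with $\mu>0$. Kanzow and Pieper [4] combined it with gradient steps to obtain an algorithm that is defined for every NCP, using the Fischer–Burmeister function ($\lambda=2$). Sánchez, Pérez and Martínez [7] extended the algorithm to all $\lambda\in(0,4)$. Their main result [7, Theorem 5.11] states that the accumulation points of the iterates are stationary points of $\Psi$, with no further assumption on $F$.

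The difficulty is that Newton steps decrease $\Psi_{\mu_k}$, gradient steps decrease $\Psi$, and $\mu_k$ changes along the way. The proof in [7], which follows the steps of [4], introduces the set $K$ of iterations at which a residual test succeeds and establishes a level-set bound. It then treats three cases: $K$ infinite, $K$ finite with gradient steps, and $K$ finite with Newton steps. It takes ten auxiliary results [7, 5.1–5.10], three of whose proofs are deferred to a thesis, and two quoted lemmas on limits. We know of no earlier proof that avoids this scheme.

In this paper we prove the same theorem by showing that

$$V_k=\|\Phi_{\mu_k}(x^k)\|+4\kappa\sqrt{\mu_k},\qquad \kappa=\sqrt{n(4-\lambda)}, \tag{3}$$

decreases at every iteration. Whenever the algorithm takes a gradient step or changes $\mu_k$, it divides $\mu_k$ by at least four, and the drop in the second term of (3) pays for the change of merit function. Hence the decreases required by all the line searches have a finite sum, and one Armijo argument finishes the proof.

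Several ingredients are known. The estimate in Proposition 2.1 i) and the descent inequality of Proposition 3.1 come from [2], [4], [7], and the differentiability of $\Psi$ comes from [3]. We reprove all three. Changes of $\mu_k$ are already controlled through $\kappa\sqrt{\mu_k}$ in the level-set bounds of [4], [7]. The smoothing parameter is treated as a variable in [6], and summable increases of a residual norm are exploited in [5]. Adding a multiple of the smoothing parameter to a smoothed objective is a familiar device in variable-smoothing methods; see [8] for a recent instance. The final step is a form of the classical argument for the Armijo rule [1, Section 1.2]. Our contribution is the observation that (3) controls both kinds of step at once, and the resulting proof.

The paper is arranged as follows. Section 2 gives the two properties of the smoothing that we need. Section 3 recalls the algorithm and checks that it is well defined. Section 4 proves global convergence, and Section 5 contains final remarks. The proofs use only elementary calculus.

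## 2. Smoothing of $\Phi(x)=0$

Both properties below follow from viewing the square root in (1) as a norm of $(a,b,\sqrt\mu)$. Derivatives of $\Phi_\mu$ and $\Psi_\mu$ are always taken with respect to $x$.

**Proposition 2.1.** *The functions in* (2) *have the following properties.*

i) $\|\Phi_\mu(x)-\Phi_\nu(x)\|\le\kappa\,|\sqrt\mu-\sqrt\nu|$ *for all $x\in\mathbb R^n$ and $\mu,\nu\ge0$.*

ii) *$\Phi_\mu$ is differentiable for $\mu>0$, and $\Psi_\mu$ is differentiable for $\mu\ge0$. Both $\Psi_\mu(x)$ and $\nabla\Psi_\mu(x)$ are continuous in $(x,\mu)\in\mathbb R^n\times[0,\infty)$.*

*Proof.* Since $(a-b)^2+\lambda ab=\frac\lambda4(a+b)^2+\frac{4-\lambda}4(a-b)^2$, the function

$$N(a,b,s)=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)s^2}$$

is a norm on $\mathbb R^3$, smooth away from the origin. Put $g(a,b,s)=N(a,b,s)-a-b$. The $i$-th component of $\Phi_\mu(x)$ is $g(x_i,F_i(x),\sqrt\mu)$, so $\Phi_\mu$ is differentiable for $\mu>0$. The triangle inequality gives

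$$|g(a,b,s)-g(a,b,s')|\le N(0,0,s-s')=\sqrt{4-\lambda}\,|s-s'|,$$

which proves i).

Since $g$ is Lipschitz and $g(0)=0$, we have $g(z)^2=O(\|z\|^2)$ and, for $z\ne0$, $\nabla(g^2)(z)=2g(z)\nabla g(z)=O(\|z\|)$. Thus $g^2$ is continuously differentiable on all of $\mathbb R^3$. The chain rule applied to $\Psi_\mu(x)=\frac12\sum_i g^2(x_i,F_i(x),\sqrt\mu)$ completes ii). ☑

## 3. The algorithm

We recall Algorithm 1 of [7]. Its two line searches [7, (14) and (15)] are written here as the single formula (6). The symbol $\bar\mu$ denotes the positive threshold defined in [7, Proposition 2.4]. Its value plays no role below, so it may be read as any positive function.

**Algorithm 1** (*Jacobian smoothing method* [7]).

**S0.** Take $x^0\in\mathbb R^n$, $\theta,\alpha,\eta,\rho\in(0,1)$, $\gamma>0$, $\sigma\in(0,\frac{1-\alpha}2)$, $p>2$ and $\epsilon\ge0$. Put $\beta_0=\|\Phi(x^0)\|$, $\mu_0=(\frac{\alpha}{2\kappa}\beta_0)^2$ and $k=0$.

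**S1.** Stop if $\|\nabla\Psi(x^k)\|\le\epsilon$.

**S2.** Try to compute a solution $d^k$ of

$$\Phi'_{\mu_k}(x^k)d^k=-\Phi(x^k), \tag{4}$$

and accept it (a *Newton step*) if

$$\Phi(x^k)^T\Phi'_{\mu_k}(x^k)d^k\le-\rho\|d^k\|^p. \tag{5}$$

If (4) has no solution or (5) fails, take $d^k=-\nabla\Psi(x^k)$ (a *gradient step*).

**S3.** Put

$$(\nu_k,q_k)=\begin{cases}\big(\mu_k,\ \|\Phi(x^k)\|^2\big)&\text{in a Newton step,}\\[2pt] \big(0,\ \|\nabla\Psi(x^k)\|^2\big)&\text{in a gradient step.}\end{cases}$$

Let $t_k$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ with

$$\Psi_{\nu_k}(x^k+td^k)\le\Psi_{\nu_k}(x^k)-\sigma tq_k, \tag{6}$$

and put $x^{k+1}=x^k+t_kd^k$.

**S4.** Consider the test

$$\|\Phi(x^{k+1})\|\le\max\Big\{\eta\beta_k,\ \tfrac1\alpha\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\Big\}. \tag{7}$$

(a) If (7) holds, put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and take

$$0<\mu_{k+1}\le\min\Big\{\big(\tfrac{\alpha}{2\kappa}\|\Phi(x^{k+1})\|\big)^2,\ \tfrac{\mu_k}4,\ \bar\mu(x^{k+1},\gamma\beta_{k+1})\Big\}.$$

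(b) If (7) fails after a gradient step, put $\beta_{k+1}=\beta_k$ and take

$$0<\mu_{k+1}\le\min\Big\{\big(\tfrac{\alpha}{2\kappa}\|\Phi(x^{k+1})\|\big)^2,\ \tfrac{\mu_k}4,\ \Big(\tfrac{\|\Phi(x^k)\|-\|\Phi(x^{k+1})\|}{2\kappa}\Big)^2\Big\}.$$

(c) If (7) fails after a Newton step, put $\beta_{k+1}=\beta_k$ and $\mu_{k+1}=\mu_k$.

**S5.** Increase $k$ by one and go to **S1**.

A zero of $\Phi$ minimizes $\Psi$ and is therefore stationary. It is understood that the algorithm stops as soon as it reaches such a point. The next proposition gives a descent inequality common to both kinds of step.

**Proposition 3.1.** *Every direction computed by* Algorithm 1 *satisfies*

$$\nabla\Psi_{\nu_k}(x^k)^Td^k\le-(1-\alpha)q_k. \tag{8}$$

*Proof.* In a gradient step the left side equals $-q_k$. For a Newton step, we first note that

$$\|\Phi(x^k)-\Phi_{\mu_k}(x^k)\|\le\alpha\|\Phi(x^k)\|. \tag{9}$$

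If $\mu_k$ was set by rule (c), this follows from $\mu_k=\mu_{k-1}$ and the failure of (7) at iteration $k-1$. Otherwise $\kappa\sqrt{\mu_k}\le\frac\alpha2\|\Phi(x^k)\|$, and Proposition 2.1 i) applies. Now (4), (9) and the Cauchy–Schwarz inequality give

$$\nabla\Psi_{\mu_k}(x^k)^Td^k=-\Phi_{\mu_k}(x^k)^T\Phi(x^k)=-q_k+\big(\Phi(x^k)-\Phi_{\mu_k}(x^k)\big)^T\Phi(x^k)\le-(1-\alpha)q_k.\qquad ☑$$

It follows that the algorithm is well defined. If it does not stop at $x^k$, then $q_k>0$. Since $\sigma<1-\alpha$, (8) shows that (6) holds for all small $t>0$. If $\Phi(x^{k+1})\neq0$, the upper bounds in **S4** are positive, because a gradient step strictly decreases $\|\Phi\|$.

## 4. Global convergence

In this section, Algorithm 1 is assumed to generate an infinite sequence. We first show that the decreases required in (6) are summable.

**Lemma 4.1.** *The sequence $\{V_k\}$ defined by* (3) *is nonincreasing, and $\sigma\sum_{k\ge0}t_kq_k\le V_0^2$.*

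*Proof.* Put $u_k=\|\Phi_{\nu_k}(x^k)\|$ and $w_k=\|\Phi_{\nu_k}(x^{k+1})\|$. By (6), $w_k\le u_k$. We claim that

$$u_k\le V_k\qquad\text{and}\qquad u_k-w_k\le V_k-V_{k+1}. \tag{10}$$

Under rule (c) we have $\nu_k=\mu_k=\mu_{k+1}$, so (10) is immediate. Under rules (a) and (b) we have $\sqrt{\mu_{k+1}}\le\frac12\sqrt{\mu_k}$. Since $\nu_k$, $\mu_k$ and $\mu_{k+1}$ all lie in $[0,\mu_k]$, Proposition 2.1 i) gives

$$\begin{aligned}V_k&\ge u_k-\kappa\sqrt{\mu_k}+4\kappa\sqrt{\mu_k}=u_k+3\kappa\sqrt{\mu_k},\\ V_{k+1}&\le w_k+\kappa\sqrt{\mu_k}+2\kappa\sqrt{\mu_k}=w_k+3\kappa\sqrt{\mu_k},\end{aligned}$$

and (10) follows again. Thus $\{V_k\}$ is nonincreasing and $u_k\le V_0$. By (6) and (10),

$$\sigma t_kq_k\le\tfrac12(u_k^2-w_k^2)\le u_k(u_k-w_k)\le V_0(V_k-V_{k+1}).$$

Summing over $k$ and using $V_k\ge0$ completes the proof. ☑

We can now prove the main theorem of [7].

**Theorem 4.2** ([7, Theorem 5.11]). *Let $F$ be continuously differentiable, let $\lambda\in(0,4)$, and let $\{x^k\}$ be an infinite sequence produced by* Algorithm 1. *Then $\nabla\Psi(x^*)=0$ at every accumulation point $x^*$ of $\{x^k\}$.*

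*Proof.* Suppose that a subsequence $\{x^k\}_L$ converges to $x^*$ and that $\nabla\Psi(x^*)\ne0$. Then also $\Phi(x^*)\ne0$.

In a Newton step, substituting (4) into (5) gives $\rho\|d^k\|^p\le\|\Phi(x^k)\|^2$. In a gradient step, $\|d^k\|=\|\nabla\Psi(x^k)\|$. Hence $\{d^k\}_L$ is bounded. Moreover, $\nu_k\in[0,\mu_0]$, and $q_k$ is one of $\|\Phi(x^k)\|^2$ and $\|\nabla\Psi(x^k)\|^2$, both of which have positive limits along $L$. Passing to a further subsequence, we may assume that

$$d^k\to d,\qquad \nu_k\to\nu\ge0,\qquad q_k\to q>0\qquad(k\in L).$$

By Proposition 2.1 ii), we can pass to the limit in (8):

$$\nabla\Psi_\nu(x^*)^Td\le-(1-\alpha)q<-\sigma q. \tag{11}$$

Therefore there is an integer $m\ge0$ such that

$$\Psi_\nu(x^*+\theta^md)<\Psi_\nu(x^*)-\sigma\theta^mq.$$

By continuity, this strict inequality also holds with $(x^k,d^k,\nu_k,q_k)$ in place of $(x^*,d,\nu,q)$ for all large $k\in L$. For these $k$ the step $\theta^m$ satisfies (6), so $t_k\ge\theta^m$. Then $\liminf_{k\in L}t_kq_k\ge\theta^mq>0$, which contradicts Lemma 4.1. ☑

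## 5. Final Remarks

**The constant $\kappa$.** Step S0 of [7] prints $\kappa=\sqrt{(4-\lambda)\eta}$, which we have read as a misprint for the constant $\sqrt{n(4-\lambda)}$ of [7, Proposition 2.2]. Theorem 4.2 does not depend on this reading. Suppose that **S0** and **S4** use any other positive constant and produce an infinite sequence. Lemma 4.1, with $\kappa$ as in (3), is unaffected. Inequality (8) still holds when $\mu_k$ was set by rule (c), and at the remaining indices it holds with $\kappa\sqrt{\mu_k}\,\|\Phi(x^k)\|$ added to its right side. From each of these indices to the next, $\mu_k$ is divided by at least four. So the added term tends to zero along $L$, and (11) is unchanged.

**The local theory.** We have not reproved the convergence rates of [7, Section 6]. That section uses the set $K$ to obtain three facts when some accumulation point solves the NCP: test (7) holds infinitely often, $\mu_k\to0$, and all accumulation points are solutions. These also follow quickly here. As in [7, Lemma 5.1], if (7) failed for all large $k$, then $\beta_k$ would eventually be a constant $\beta>0$ with $\|\Phi(x^k)\|>\eta\beta$, which is impossible. So rule (a) is used infinitely often and $\mu_k\to0$. By Proposition 2.1 i),

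$$\|\Phi(x^k)\|\le V_k\le\|\Phi(x^k)\|+5\kappa\sqrt{\mu_k}. \tag{12}$$

Thus the nonincreasing sequence $\{V_k\}$ has a subsequence tending to zero, and therefore $\Phi(x^k)\to0$.

**The level set.** From (12) and $V_k\le V_0$ we also get $\|\Phi(x^k)\|\le(1+\frac52\alpha)\|\Phi(x^0)\|$ for all $k$. The bound in [7, Proposition 5.6] has the better constant $1+\alpha$, but that refinement is not needed for Theorem 4.2.
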